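# Greedy and Matroid Intersection: An Approximate Converse for Bounded Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre showed that the greedy algorithm is a $\frac1k$-factor approximation on $k$-extendible systems, and that every intersection of $k$ matroids is $k$-extendible. We prove an approximate converse for systems whose circuits (minimal infeasible sets) have bounded size. For all $k$ and $d$ there is a $K$ such that every $k$-extendible system with circuits of size at most $d$ is $K$-equivalent to an intersection of $K$ partition matroids. This means that each feasible set of either system is a union of $K$ feasible sets of the other. The constant $K$ is very large, but it does not depend on the number of elements.

We also show that neither the loss of a factor nor the bound on circuits can be dropped. An exact representation may need $\Omega(\sqrt n)$ matroids when $k=2$ and $d=3$. For every $\alpha$ there are 2-extendible systems on $n$ elements for which $\alpha$-equivalence needs $n^{\Omega_\alpha(1)}$ matroids.

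## 1 Introduction

When a greedy algorithm comes with a guarantee, it is natural to look for a matroid behind it. For exact optimization there always is one, by the theorem of Rado [18] and Edmonds [7]. This paper asks to what extent the same is true of approximation.

A *subset system* $(E,\mathcal L)$ consists of a finite set $E$ and a nonempty family $\mathcal L$ of *independent* subsets, closed under taking subsets. A *circuit* is a minimal dependent set. Given weights, Greedy scans $E$ from heaviest to lightest and keeps each element that preserves independence. Korte and Hausmann [13] expressed its worst-case ratio in terms of the sizes of maximal independent sets.

Mestre [17] gave a structural condition for a good ratio. Roughly, a system is *$k$-extendible* if an element can always be inserted by evicting at most $k$ others. He proved that Greedy is then a $\frac1k$-factor approximation, that the 1-extendible systems are the matroids, and that an intersection of $k$ matroids is $k$-extendible. The class has since become a standard setting for submodular, streaming and stochastic optimization [11, 10, 2]. Its place among related classes is surveyed in [1].

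Is an extendible system just a few matroids in disguise? Taken literally, the answer is no. Matchings are 2-extendible, yet Fekete, Firla and Spille [9] showed that no fixed number of matroids describes the matchings of every graph. The two classes also differ algorithmically. For $k\ge2$ the ratio $\frac1k$ can be beaten on $k$ matroids [15], but not on $k$-extendible systems given by an oracle [11]. Neither result excludes that the classes agree up to constant factors.

Our main contribution is that they do agree when circuits have bounded size. Every $k$-extendible system with circuits of size at most $d$ is, up to a factor depending only on $k$ and $d$, an instance of multidimensional matching in bounded dimension (Theorem 1). One such instance serves for all weight functions. As a consequence, the optimum is approximated by a linear program of linear size. The number of independent sets needed to cover a set is also determined, up to a constant factor, by its subsets of bounded rank. The constants come from Ramsey's theorem [19], so the result describes structure and does not improve the ratio of Greedy.

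The closest structure theorems concern two boundary cases. For $k=1$ we have matroids with bounded circuits, which admit decompositions of bounded depth [5]. For $k=d=2$ we have stable sets of claw-free graphs, described by Chudnovsky and Seymour [3]. In a different direction, de Vries and Vohra [4] approximate a subset system from inside by a single matroid.

The main difficulty arises when $k\ge2$ and $d\ge3$. Dependence is then neither transitive, as it is in a matroid, nor visible on pairs, as it is in a graph. We deal with this by working with sets of elements, from the largest sets down to single elements. The basic objects resemble the petals of a sunflower [8].

In the last part of the paper we show that the form of the theorem is forced. Exact representation fails for circuits of size three, even if matroid parity [16] is allowed in place of intersection (Theorem 2). Without a bound on circuits, approximate representation by boundedly many matroids fails too (Theorem 3).

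## 2 Extendible Systems with Bounded Circuits

We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\setminus\{x\}$. An *$i$-set* is a set of $i$ elements. The *rank* of a set is the size of its largest independent subset.

**Definition 1 ([17]).** *A subset system is $k$-extendible if, whenever $C\subseteq D$ and both $D$ and $C+x$ are independent, there is a set $Y\subseteq D\setminus C$ with $|Y|\le k$ such that $(D\setminus Y)+x$ is independent.*

Elements that are dependent on their own can be discarded. Accordingly, a *$(k,d)$-system* is a $k$-extendible system whose circuits have between $2$ and $d$ elements. The restriction of a $(k,d)$-system to a subset of $E$ is again a $(k,d)$-system.

**Definition 2.** *Two subset systems on $E$ are $K$-equivalent if every independent set of either one is a union of $K$ independent sets of the other.*

The optima of $K$-equivalent systems are within a factor $K$ of each other for every nonnegative weight function, and indeed for every monotone subadditive objective. A *partition matroid* allows at most one element from each part of a partition of $E$.

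**Theorem 1.** *For all $k$ and $d$ there is a $K$ such that every $(k,d)$-system is $K$-equivalent to an intersection of at most $K$ partition matroids.*

Until the end of Section 5 we work in a $(k,d)$-system. A quantity is *bounded* if it is at most a number depending only on $k$ and $d$, and a set is bounded if its size is. In a phrase such as "for every bounded $F$ there is a bounded $F'$", the second bound may depend on the first.

### 2.1 Labels

**Definition 3.** *A set $F$ controls a set $T$ if $T$ meets $F$, or if some circuit contained in $F\cup T$ meets $T$.*

The empty set is never controlled, and control is preserved when $F$ or $T$ grows. The definition also gives the following rule.

$$\text{If $F$ controls $P\cup Q$ but not $P$, then $F\cup P$ controls $Q$.}\tag{1}$$

Extendibility enters the proof only through the next lemma, which rests on a standard insertion argument (see [2]). Let $g(f)=f+kf2^f$.

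**Lemma 1.** *Among pairwise disjoint sets with independent union, a set $F$ controls at most $g(|F|)$.*

*Proof.* At most $|F|$ of the sets meet $F$. If another one, $T$, is controlled through a circuit $C$, then $B=C\setminus T$ is an independent subset of $F$ and $B\cup T$ is dependent.

Fix an independent $B\subseteq F$, and let $A$ be the union of all the sets. Insert the elements of $B$ into $A$ one at a time using Definition 1, protecting those already inserted. This gives an independent set containing $B$ and all but at most $k|B|$ elements of $A$. Hence $B\cup T$ is dependent for at most $k|B|$ of the sets. Summing over $B$ proves the lemma. □

**Definition 4.** *An $i$-bundle is a sequence of pairwise disjoint $i$-sets, called blocks, with the following property. For some $j$ with $2\le j\le d/i$, the circuits inside the union of the blocks are exactly the unions of $j$ blocks. We call $j$ the arity.*

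For stable sets of a graph, a clique is a 1-bundle. For forests of $K_{2,n}$, the $n$ paths joining the two vertices of the first side form a 2-bundle. Subsequences and reorderings of a bundle are bundles.

If we take a proper subset of each block, the union is independent. Lemma 1 therefore gives:

$$\text{A set $F$ controls a proper subset of at most $g(|F|)$ blocks of a bundle.}\tag{2}$$

A *labeling of $i$-sets* gives some labels to each independent $i$-set. Each label $\lambda$ comes with a set $F_\lambda$ that controls every $i$-set carrying $\lambda$. We always give $T$ a private label, whose controlling set is $T$ itself. The labeling is *bounded* if the sets $F_\lambda$ and the number of labels per $i$-set are bounded. A collection of $i$-sets is *scattered* if no two of its members share a label.

Theorem 1 follows from two lemmas, whose proofs we defer to Sections 4 and 5.

**Lemma 2.** *For every $1\le i\le d$ there is a bounded labeling of $i$-sets under which scattered $i$-bundles have bounded length.*

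**Lemma 3.** *If a $(k,d)$-system has no 1-bundle of length $t$, then its ground set is a union of $L$ independent sets, where $L$ depends only on $k$, $d$ and $t$.*

*Proof of Theorem 1.* Take the labeling of single elements given by Lemma 2, and let $E_\lambda$ be the set of elements carrying $\lambda$. By Lemma 1 each $E_\lambda$ has bounded rank. Let $p$ bound both these ranks and the number of labels per element. Applying Lemma 3 to the restriction to a scattered set shows that every scattered set is a union of $L$ independent sets, with $L$ bounded.

List the labels of each element in $p$ positions, repeating one if necessary. The $a$th partition matroid groups the elements by their $a$th label. Every scattered set is independent in all $p$ matroids.

Let $S$ be independent either in $\mathcal L$ or in all $p$ matroids. In both cases $|S\cap E_\lambda|\le p$ for every $\lambda$. Each element of $S$ thus shares a label with fewer than $p^2$ others, so $S$ splits into $p^2$ scattered sets. The theorem follows with $K=p^2L$. □

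### 2.2 Consequences

**Corollary 1.** *In a $(k,d)$-system, the following hold up to factors depending only on $k$ and $d$.*

*(a) For every $w\ge0$, the maximum weight of an independent set equals*
$$\max\{w\cdot x:\ x\ge0,\ x(E_\lambda)\le1\text{ for all }\lambda\}.$$
*This program has at most $p|E|$ nonzero constraint coefficients.*

*(b) The least number of independent sets covering a set $S$ equals $\omega=\max_\lambda|S\cap E_\lambda|$.*

*Proof.* For (a), the indicator vector of an independent set, divided by $p$, is feasible. Conversely, let $x$ be feasible and build a scattered set greedily by weight. Each element picked removes from consideration only elements that are no heavier, and their total $x$-value is at most $p$. The scattered set thus has weight at least $w\cdot x/p$, and an independent subset retains a $1/L$ fraction of this.

For (b), at least $\omega/p$ sets are needed. On the other hand $S$ splits into $p\omega$ scattered sets, and hence into $p\omega L$ independent ones. □

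Part (b) is an approximate relative of Edmonds' matroid partition theorem [6] in which only sets of bounded rank need to be examined. No such statement holds when circuits are unbounded. Covering $K_n$ by forests takes at least $n/2$ of them, although edge sets of bounded rank have bounded size.

## 3 Thinning Bundles

To *thin* a sequence is to pass to a subsequence. We say that a property holds *after thinning* if, for every $t$, each sufficiently long sequence satisfying the hypotheses has a subsequence of length $t$ with that property. The length required may depend on $t$ and on bounded quantities, but not on the system. A bounded number of such steps can be composed.

Our thinning steps use Ramsey's theorem. If the increasing $r$-tuples of a sequence are colored, with $r$ and the number of colors bounded, then after thinning they all have the same color. We fix linear orders on $E$ and on the labels, so that subsets of a block can be named by positions.

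A sequence $T_1,T_2,\dots$ of pairwise disjoint independent $i$-sets is *free* if, for every $l$, the set $T_1\cup\dots\cup T_{l-1}$ controls no proper subset of $T_l$.

**Lemma 4.** *For all $f$ and $t$ there is a number $R(f,t)$ with the following property. Let $i\le d$, and let a set of size at most $f$ control every member of a free sequence of $R(f,t)$ $i$-sets. Then $t$ of these $i$-sets form a bundle.*

*Proof.* A union of proper subsets, one from each member of a free sequence, is independent. Otherwise the last member meeting a circuit in this union would violate freeness.

For each $r\le d$, color the increasing $r$-tuples by recording which subsets of their union are circuits. Thin so that all these colorings are constant. Then retain members that are well spaced, so that each retained member is followed by $g(d)+1$ unretained ones.

Suppose a circuit $C$ among the retained members meets one of them, $T$, in a nonempty proper subset $Z$. Replacing $Z$ by the corresponding subset of any of the next $g(d)+1$ members gives another circuit. So $C\setminus Z$ controls all these subsets, contradicting Lemma 1. Every circuit among the retained members is therefore a union of members.

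If more than $g(f)$ members are retained, Lemma 1 shows that such a circuit exists. Say it consists of $j$ members. Then $j\ge2$ and $ij\le d$, and every union of $j$ retained members is a circuit. There are no other circuits, because no circuit contains another. □

**Lemma 5.** *Suppose Lemma 2 holds for $i$. For every bounded $F$ there are a bounded set $F'$ and a bounded set of labels $H$ with the following property. Each independent $i$-set controlled by $F$ either carries a label in $H$ or has a proper subset controlled by $F'$.*

*Proof.* Take a maximal scattered free sequence of $i$-sets controlled by $F$. Its length is bounded by Lemmas 2 and 4. Let $F'$ be its union and $H$ the set of its labels.

An $i$-set violating the conclusion is disjoint from $F'$. For $i\ge2$ this is because its singletons are not controlled by $F'$, and for $i=1$ it is because its private label is not in $H$. So the set could be appended to the sequence, a contradiction. □

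A *rule* $\Phi$ assigns a bounded set $\Phi(P)\supseteq P$ to every set $P$ of at most $d$ elements. A pointwise union of boundedly many rules is a rule. Rules will always be chosen before the bundle to which they are applied.

A *marking* of an $i$-bundle selects in each block $T$ a nonempty *root* $P(T)\subseteq T$ and a set $Q(T)\subseteq T\setminus P(T)$. The sets $Q(T)$ must all have the same size $q$. A rule $\Phi$ has *type $(q,b)$* on the marked bundle if

$$\Phi(P(T))\text{ controls }Q(T)\cup V$$

for every block $T$ and every union $V$ of $b$ blocks after $T$. The *weight* of the type is $q+bi$. The next two lemmas lower the weight.

**Lemma 6.** *Let $\Psi$ be a rule and let $1\le b\le d$. Suppose that in a marked bundle, $\Psi(P(T))$ controls a proper subset of $Q(T)\cup V$ for all $T$ and $V$ as above. After thinning and shrinking the sets $Q(T)$, the rule $\Psi$ has a type $(q',b')$ with $b'\le b$ and weight less than $q+bi$.*

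*Proof.* For each pair $(T,V)$ choose a minimal controlled subset $W$ of $Q(T)\cup V$. Thin so that $W$ always occupies the same positions.

Suppose $W$ meets one of the $b$ later blocks in a nonempty proper subset $Z$. By minimality and (1), the bounded set $\Psi(P(T))\cup(W\setminus Z)$ controls $Z$. Fix $T$ and the other $b-1$ blocks, leaving a long interval in which this block can vary. This contradicts (2).

So $W$ consists of a subset $Q'(T)$ of $Q(T)$ and $b'$ whole blocks. Now retain only blocks that are each followed by $b$ unretained ones. Any $b'$ retained blocks after $T$ can be completed to $b$ blocks in which they occupy the required positions. The marking given by $Q'$ is therefore as claimed. □

**Lemma 7.** *Let $b\ge1$ and $bi\le d$, and suppose Lemma 2 holds for $bi$. For every rule $\Phi$ there is a rule $\Psi$ with the following property. If $\Phi$ has type $(0,b)$ on a marked $i$-bundle of arity greater than $b$, then after thinning one of the following holds.*

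*(i) For some marking with the same roots, $\Psi$ has a type $(q',b')$ with $b'<b$.*

*(ii) A single set, contained in every $\Psi(P(T))$, controls all the roots.*

*Proof.* Apply Lemma 5 for $bi$-sets to $\Phi(P)$, obtaining $F'(P)$ and $H(P)$. Define
$$\Psi(P)=P\cup F'(P)\cup\bigcup_{\lambda\in H(P)}F_\lambda .$$

A union $V$ of $b$ blocks after $T$ is independent and is controlled by $\Phi(P(T))$. Thin so that the same alternative of Lemma 5 holds for all pairs $(T,V)$. If $F'(P(T))$ always controls a proper subset of $V$, then Lemma 6 gives (i).

Otherwise, thin further so that, for fixed $u$ and $v$, the $u$th label of $H(P(T))$ is always the $v$th label of $V$. Take $V$ to be the last $b$ blocks. This shows that the $u$th label is the same label $\lambda$ for all earlier $T$. Next take $T$ to be the first block. This shows that every later $V$ carries $\lambda$.

Discard the first block and the last $b$ blocks. Now $F_\lambda\subseteq\Psi(P(T))$ for every $T$, and $F_\lambda$ controls every union of $b$ blocks, including the unions that contain $T$ itself.

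Thin so that $F_\lambda$ controls all the roots or none of them. The first case is (ii). In the second, let $V'$ be a union of $b-1$ blocks after $T$. Applying (1) to $T\cup V'$ shows that $F_\lambda\cup P(T)$ controls $(T\setminus P(T))\cup V'$. After thinning so that the roots have equal size, this is (i). □

## 4 A Bounded Labeling

In this section we prove Lemma 2 by downward induction on $i$. For $i>d/2$ there are no $i$-bundles, and private labels suffice. Fix a smaller $i$ and assume the lemma for all larger sizes up to $d$. The labelings of larger sets first allow us to replace circuits by a relation on pairs.

**Lemma 8.** *There is a rule $\Phi$ such that in every $i$-bundle, after thinning, $\Phi(T)$ controls $T'$ for all blocks $T$ and $T'$.*

*Proof.* Let each block be its own root, so that $q=0$ in every marking. On a bundle of arity $j$, the rule $\Phi(P)=P$ has type $(0,j-1)$.

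We enlarge $\Phi$ in rounds. In each round we add to it the rules given by Lemma 7 for all $b$ with $2\le b\le d/i$. These are available because $bi>i$.

Suppose the old rule has type $(0,b)$ on a bundle, with $2\le b<j$. After thinning, outcome (i) gives a smaller value of $b$, which is positive because the empty set is never controlled. Outcome (ii) gives type $(0,1)$ directly.

After $d$ rounds, every bundle can be thinned so that $\Phi(T)$ controls each later block. Reverse the resulting sequence and thin it again in the same way. □

Fix this rule, and let $f$ bound the size of its values. Call independent $i$-sets $T$ and $T'$ *adjacent* if $\Phi(T)$ controls $T'$ and $\Phi(T')$ controls $T$. Let $N(T)$ be the family of sets adjacent to $T$. It includes $T$, and $\Phi(T)$ controls all its members. By Lemma 8 there is a bounded $t_0$ such that every $i$-bundle of length $t_0$ has two distinct adjacent blocks.

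A sequence of $i$-sets is *$c$-anchored* if we can choose $c$ *anchors* in $N(T)$ for each member $T$, so that all the chosen anchors are pairwise disjoint and have independent union. We prove the following statement by downward induction on $c$.

> There is a bounded labeling under which scattered $c$-anchored $i$-bundles have bounded length.

For $c=g(f)+1$ no nonempty sequence is $c$-anchored, by Lemma 1. For $c=0$ the statement is Lemma 2.

Suppose we have a bounded labeling with no scattered $(c+1)$-anchored bundle of length $t$. Call its labels *old*. A bundle is *good* if it is scattered under the old labels, it is $c$-anchored, and its blocks are pairwise adjacent. Subsequences of good bundles are good. We add labels by the procedure in Fig. 1, where $s$ and $M\ge\max(s,2)$ are bounded numbers fixed below.

```
ADD-LABELS(s, M)
1  while some good bundle X of length M has
         no two blocks sharing a new label
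2     do create a new label λ(X)
3        give λ(X) to every independent i-set
         adjacent to at least s blocks of X
```

**Fig. 1.** One step in the construction of the labeling

All blocks of $X$ receive $\lambda(X)$, so no bundle is used twice and the procedure stops. The bounded set $\bigcup_{T\in X}\Phi(T)$ controls every set carrying $\lambda(X)$.

When the procedure stops, $c$-anchored bundles that are scattered under all the labels have bounded length. Indeed, by Lemma 8 a long one would contain a bundle eligible in line 1. It only remains to bound the number of new labels on an $i$-set $U$.

Let $\Gamma(U)$ be the family of independent $i$-sets $Y$ such that $N(U)\cap N(Y)$ contains a good bundle of length $s$. Put $t_1=R(f,t)$.

**Claim.** *For a suitable bounded $s$, some set of size at most $t_1d$ controls every member of $\Gamma(U)$.*

*Proof.* Suppose $Y_1,\dots,Y_{t_1}\in\Gamma(U)$ are pairwise disjoint and have independent union. For each $l$ fix a good bundle $X_l$ of length $s$ in $N(U)\cap N(Y_l)$, together with its anchors.

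We choose blocks $T_l\in X_l$ in turn. Let $J_l$ be the union of $Y_1,\dots,Y_{t_1}$ and of the anchors of $T_1,\dots,T_{l-1}$. We require that:

1. $T_l$ shares no old label with $T_1,\dots,T_{l-1}$;
2. the sequence $T_1,\dots,T_l$ is free;
3. $J_l$ does not control the union of the anchors of $T_l$.

The number of blocks excluded by each requirement has a bound that does not depend on $s$. For the first this is because $X_l$ is scattered. For the second it follows from the disjointness of blocks and (2). For the third it follows from Lemma 1. So the choice is possible when $s$ is large enough.

By the third requirement and induction on $l$, the sets $Y_l$ and the chosen anchors are pairwise disjoint and have independent union. Since $Y_l\in N(T_l)$, we may use $Y_l$ as one more anchor of $T_l$. Thus $T_1,\dots,T_{t_1}$ is scattered, free and $(c+1)$-anchored, and $\Phi(U)$ controls its members. By Lemma 4 it contains a bundle of length $t$, a contradiction.

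Now take a maximal subfamily of $\Gamma(U)$ whose members are pairwise disjoint and have independent union. It has fewer than $t_1$ members, and by maximality its union controls all of $\Gamma(U)$. □

Put $t_2=R(t_1d,t_0)$. By the claim and Lemma 4, every free sequence of length $t_2$ in $\Gamma(U)$ has two distinct adjacent members. The key point is that $t_2$ does not depend on $M$.

Suppose $U$ receives the labels $\lambda(X_1),\dots,\lambda(X_{t_2})$, created in this order. Each $X_l$ has $s$ blocks adjacent to $U$, and these are adjacent to every block of $X_l$. Hence all blocks of $X_l$ lie in $\Gamma(U)$. Choose $T_l\in X_l$ for $l=t_2,\dots,1$, in this reverse order, so that:

1. $T_l$ carries none of $\lambda(X_1),\dots,\lambda(X_{l-1})$;
2. $T_l$ is adjacent to none of $T_{l+1},\dots,T_{t_2}$;
3. the sequence $T_{t_2},\dots,T_l$ is free.

Each label in the first requirement excludes at most one block, by the test in line 1. Each set in the second excludes fewer than $s$ blocks, because it was chosen not to carry $\lambda(X_l)$. The third excludes at most $t_2d+g(t_2d)$ blocks, by disjointness and (2).

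If $M>t_2(s+1+d)+g(t_2d)$, the choice is possible. It yields a free sequence of length $t_2$ in $\Gamma(U)$ with no two members adjacent, which is impossible. So every set receives fewer than $t_2$ new labels. This completes both inductions and proves Lemma 2. □

## 5 Coloring Scattered Sets

We now prove Lemma 3. The plan is to destroy the long bundles by coloring, one block size at a time. To do this we need each long bundle to have a block in which one element, through a fixed rule, controls the others. The induction requires a stronger statement about arbitrary partitions.

Given a rule $\Theta$, call an independent set $U$ with $|U|\le d$ *loose* if it has a partition into two or more nonempty parts such that $\Theta(P)$ does not control $U\setminus P$ for any part $P$. Enlarging $\Theta$ can only reduce the family of loose sets.

**Lemma 9.** *There is a rule $\Theta$ for which bundles consisting of loose blocks have bounded length.*

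*Proof.* We treat the block sizes $i$ in decreasing order. There is nothing to prove for $i>d/2$. Suppose $\Theta$ works for all sizes greater than $i$.

Let $i<\sigma\le d$ and let $F$ be bounded. By Lemma 4, a maximal free sequence of loose $\sigma$-sets controlled by $F$ has bounded length. As in Lemma 5, its union $F'$ has the following property.

$$F'\text{ controls a proper subset of every loose $\sigma$-set controlled by }F.\tag{3}$$

Consider an $i$-bundle of arity $j$ in which each block comes with a partition into two or more parts. We use only markings in which each root is one of these parts. Start with any roots, thin so that they have equal size, and let $Q(T)=T\setminus P(T)$. The rule $\Phi(P)=P$ then has a type $(q,j-1)$, of weight less than $d$.

Suppose a rule $\Phi$ has a type $(q,b)$ with $1\le b<j$. We show that after thinning, and for a new marking, another rule has a type $(q',b')$ of smaller weight with $b'\le b$. The new rule will not depend on the bundle or its partitions.

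If $q=0$, apply Lemma 7. The roots are proper subsets of the blocks, so (2) excludes outcome (ii) in a long bundle. Outcome (i) lowers the weight, since $q'<i$.

If $q>0$, the weight $\sigma=q+bi$ exceeds $i$. Let $F'(P)$ be the set given by (3) for $F=\Phi(P)$, and define
$$\Psi(P)=F'(P)\cup\bigcup_{W\subseteq P}\Theta(W).$$

Let $V$ be a union of $b$ blocks after $T$. The set $U=Q(T)\cup V$ is independent, because it contains fewer than $j$ whole blocks. Partition $U$ into $V$ and the nonempty intersections of $Q(T)$ with the parts of $T$. Either $U$ is loose, or $\Theta(W)$ controls $U\setminus W$ for some part $W$ of this partition. Number the parts of each block, and thin so that one of the following holds for all pairs $(T,V)$.

- *The set $U$ is loose.* By (3), $\Psi(P(T))$ controls a proper subset of $U$, and Lemma 6 lowers the weight.
- *The part $W$ is $V$.* Take $V$ to be the last $b$ blocks. Then $\Theta(V)$ controls $Q(T)$ for every earlier $T$. By (2) this cannot happen in a long bundle.
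- *The part $W$ is $Q(T)\cap P'(T)$, where $P'(T)$ is the part of $T$ with a fixed number.* Then $\Psi(P'(T))$ controls $(Q(T)\setminus P'(T))\cup V$. Take $P'(T)$ as the new root and $Q(T)\setminus P'(T)$ as the new marked set, thinning so that the sizes agree. The weight drops.

In each round we add to $\Phi$ the new rules for all possible $q$ and $b$. After $d$ rounds we have one rule $\Phi$ such that every partitioned $i$-bundle can be thinned and marked to have a type with $b=0$. Then $\Phi(P(T))$ controls $Q(T)$, and hence controls $T\setminus P(T)$.

Replace $\Theta$ by $\Theta\cup\Phi$. A long $i$-bundle of loose blocks, partitioned so as to witness their looseness, would contradict what we have just shown. □

*Proof of Lemma 3.* In this proof bounds may also depend on $t$. Call a system *$i$-tame* if its bundles with block size at most $i$ have bounded length. The given system is 1-tame.

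We first show that in an $i$-tame system, every bounded $F$ has a bounded set $F^*$ that meets each independent set of size at most $i$ controlled by $F$. For $i=0$ this is trivial. For $i\ge1$, take a maximal free sequence of $i$-sets controlled by $F$. Its union $F'$ is bounded by Lemma 4. Each independent $i$-set controlled by $F$ either meets $F'$ or has a proper subset controlled by $F'$. So we may take $F'$ together with the set given by the case $i-1$ for $F\cup F'$.

Now suppose the system is $i$-tame with $1\le i<d$, and take $\Theta$ from Lemma 9. Draw an arc from each element $y$ to every other element of $\Theta(\{y\})^*$. The out-degrees are bounded, so the underlying graph has bounded degeneracy. It therefore has a proper coloring with boundedly many colors.

Let $T$ be an independent $(i+1)$-set inside a color class. If $\Theta(\{y\})$ controlled $T-y$ for some $y\in T$, then $T$ would contain an arc. So the partition into singletons shows that $T$ is loose. By Lemma 9, the restriction to each color class is $(i+1)$-tame.

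Repeating this inside the classes, we split $E$ into boundedly many $d$-tame systems. In each of them, draw an arc from $y$ to every other element of $\{y\}^*$ and color once more. If $C$ is a circuit and $y\in C$, then $C-y$ is independent and is controlled by $\{y\}$. So every circuit contains an arc, and the final color classes are independent. □

Every rule and label above is produced by a greedy search over configurations of bounded size. For fixed $k$ and $d$, the matroids of Theorem 1 and the decompositions in Definition 2 can therefore be found in polynomial time from an independence oracle.

## 6 Two Lower Bounds

We now show that both qualifications in Theorem 1 are needed, already for $k=2$.

**Exact representation:** In a *matroid $K$-parity system* each element owns at most $K$ points of a matroid, and different elements own disjoint sets of points. A set of elements is independent if its points are. An intersection of $K$ matroids is the special case obtained from their direct sum.

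**Theorem 2.** *There are arbitrarily large $(2,3)$-systems on $n$ elements that are matroid $K$-parity systems only if $K=\Omega(\sqrt n)$.*

*Proof.* Take a set $Y$ of $N$ elements, and a further element $z_{yy'}$ for each pair in $Y$. The circuits are the triples in $Y$ and the triples $\{y,y',z_{yy'}\}$.

We check Definition 1. Inserting $z_{yy'}$ into $D$ creates at most one circuit, and that circuit has an element in $D\setminus C$. To insert $y\in Y$, first suppose that $D$ has two other elements of $Y$, and remove one that is not in $C$. At most one circuit now remains, and one more removal outside $C$ destroys it. So the system is 2-extendible.

Suppose it has a $K$-parity representation, and let $Z$ be the set of points owned by the elements $z_{yy'}$. These points are independent. Once the points of $Y$ are present, each $z_{yy'}$ raises the rank by less than the number of points it owns. Hence
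$$|Z|\le KN+|Z|-\binom N2,$$
which gives $K\ge(N-1)/2$. Finally, $n=N+\binom N2$. □

**Unbounded circuits:** The next example is an instance of linear matroid parity, and the matroids used to approximate it may be arbitrary. The proof uses the counting argument of Kővári, Sós and Turán [14] and a sampling argument in the style of Karger [12].

**Theorem 3.** *For every integer $\alpha\ge1$ there are an $\epsilon>0$ and arbitrarily large 2-extendible systems on $n$ elements that are not $\alpha$-equivalent to any intersection of at most $n^\epsilon$ matroids.*

*Proof.* Let $N=2\alpha+4\alpha^3$ and $h=3N^2+2N+1$, and let $q$ be a prime. Call the subspaces of $\mathbb F_q^h$ of dimension one and two *points* and *lines*. The elements of the system are the lines, and a set of lines is independent if their sum is direct. There are $n<q^{2h}$ elements.

Let $C$, $D$ and $x$ be as in Definition 1. Suppose a nonzero vector of $x$ lies in the span of $D$. Its unique expansion over the lines of $D$ uses a line outside $C$. Removing that line lowers the dimension of the intersection of $x$ with the span. Two removals suffice, so the system is 2-extendible.

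Suppose it is $\alpha$-equivalent to an intersection of $m\le q$ matroids. For each point $p$, choose a maximal common independent set $B_p$ among the lines through $p$. Any two of these lines are dependent in our system, so $|B_p|\le\alpha$. Each line through $p$ is spanned by $B_p$ in one of the matroids.

A line has $q+1$ points, so two of them, $p$ and $p'$, give the same matroid. Choose one such pair for each line. Let $\mathcal M$ be the matroid that occurs most often, and let $G$ be the graph on the points formed by its pairs. Viewed as lines, the edges of $G$ at any one point have rank at most $\alpha$ in $\mathcal M$.

With $v$ points there are $v(v-1)/(q(q+1))$ lines. Two independent uniformly random points are therefore adjacent in $G$ with probability at least
$$\frac{2(1-1/v)}{q^2(q+1)}\ge q^{-3}.$$

Choose $a_1,\dots,a_N,b_1,\dots,b_N$ independently at random. By two applications of Jensen's inequality, all pairs $a_lb_{l'}$ are edges with probability at least $q^{-3N^2}$. The points are linearly dependent with probability less than $q^{2N}/q^{h-1}=q^{-3N^2}$. So $G$ contains a $K_{N,N}$ on linearly independent points. Fix one.

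Reorder $a_1,\dots,a_N$ at random, and let $F$ be the set of lines $a_lb_{l'}$ with $l\le2\alpha$. Its rank in $\mathcal M$ is at most $2\alpha^2$. For $l>2\alpha$, consider the $2\alpha+1$ lines joining $b_l$ to $a_1,\dots,a_{2\alpha}$ and $a_l$. They have rank at most $\alpha$, so at most $\alpha$ of them are not spanned by the others. By symmetry, $F$ spans $a_lb_l$ with probability greater than $\frac12$.

For some order, then, $F$ spans more than $2\alpha^3$ of the lines $a_lb_l$ with $l>2\alpha$. These lines are independent in our system, so they form a union of $\alpha$ sets that are independent in $\mathcal M$. Each such set has at most $2\alpha^2$ elements, a contradiction. The theorem follows with $\epsilon=1/(2h)$. □

In particular, the constant in Theorem 1 must grow with $d$ even when $k=2$.

## 7 Conclusion

We showed that when circuits have bounded size, extendible systems and intersections of boundedly many partition matroids agree up to constant factors. With unbounded circuits, matroid parity already goes beyond matroid intersection.

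Two questions remain open. One is the true growth of $K$ in terms of $k$ and $d$. The other is whether every $k$-extendible system, with no bound on its circuits, is $K$-equivalent to a matroid $K$-parity system for some $K$ depending only on $k$.
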